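# Why uniform training is optimal: shifting, averaging & padding

Claude

*Autonomous unpublished manuscript*

## Abstract

When all we know about the test distribution is that it is diverse, it is not obvious which distribution to train on. Loukas, Martinkus, Wagstaff and Cho showed that the uniform distribution is the best choice in the worst case. Their proof determines the worst test distribution of a given entropy and then studies how its risk varies with the volume of the error set. We give a proof that needs neither step. One random shift moves the errors of a classifier and the test density together. It leaves the entropy and the test error unchanged, and on average it turns the training error into the uniform error. The argument uses no inequality about entropy and proves the theorem at every error level. It also carries over to other losses and other measures of diversity.

## 1 Introduction

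A small error on the training distribution says little about regions that this distribution rarely visits. If the test data can fall anywhere in the domain, it is natural to spread the training data evenly.

Loukas et al. [1] made this intuition into a theorem. They measure a classifier by its *distributionally diverse (DD) risk*, the largest error it incurs on a test distribution of high entropy. Their main result is that, at a fixed training error, uniform training gives the best guarantee on this risk. The proof has three stages. It solves a maximum entropy problem to identify the worst test density, deduces that the DD risk grows with the volume of the error set, and argues that non-uniform training permits an error set of larger volume.

We observe that two worst cases can be compared without computing either. Entropy depends on the values a density takes and not on where it takes them. Hence the errors of a classifier can be moved to a place of low training probability, and every test density can follow them at no cost. A place chosen at random is good enough.

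Section 2 fixes the setting. Section 3 states the theorem and explains the proof, which is written out in Appendix B. Section 4 records what the same argument gives under weaker assumptions. Appendix A compares it with earlier arguments and credits the ideas it borrows.

## 2 The distributionally diverse risk

Let $\mathcal X\subset\mathbb R^d$ be a compact domain of positive volume, $u$ the uniform density on it, and $f^*:\mathcal X\to\mathcal Y$ the target function, where $\mathcal Y$ has at least two labels. All sets and functions are Borel. We use the same letter for a density and its distribution.

For a loss $\ell$, the expected risk of $f$ under $p$ is
$$
r_{\rm exp}(f;p)=\mathbb E_{x\sim p}\big[\ell(f(x),f^*(x))\big].
$$
Write $H(q)=-\int_{\mathcal X}q\log q\,dx$. For $\gamma\ge0$, let $\mathcal Q_\gamma$ consist of the densities $q$ on $\mathcal X$ with $H(q)\ge H(u)-\gamma$. Following [1], define
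$$
r_{\rm dd}(f;\gamma)=\sup_{q\in\mathcal Q_\gamma}r_{\rm exp}(f;q),
\qquad
\mathcal F_{p,\varepsilon}=\{f:\mathcal X\to\mathcal Y \mid r_{\rm exp}(f;p)=\varepsilon\}.
$$
We write suprema for the maxima of [1], since attainment plays no role below.

Under the zero-one loss, $r_{\rm exp}(f;p)=p(\mathcal E)$, where $\mathcal E=\{x: f(x)\ne f^*(x)\}$ is the *error set* of $f$. Every Borel subset of $\mathcal X$ is the error set of some classifier: predict a wrong label on the subset and $f^*$ elsewhere.

## 3 Uniform is optimal by a random shift

This section revisits the optimality theorem of [1] and then the bound that accompanies it. In [1], both rest on an explicit formula for the worst test density. Here neither does.

### 3.1 Errors can be moved at no cost in diversity

The main theorem of [1, Section 3.1] is inequality (1) below for $\varepsilon<1/2$.

**Theorem 3.1.** *Under the zero-one loss, let $p$ be any density on $\mathcal X$ and let $\varepsilon\in[0,1]$. For every $f\in\mathcal F_{u,\varepsilon}$ there is a $g\in\mathcal F_{p,\varepsilon}$ with $r_{\rm dd}(f;\gamma)\le r_{\rm dd}(g;\gamma)$ for all $\gamma\ge0$. In particular,*
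$$
\sup_{f\in\mathcal F_{u,\varepsilon}}r_{\rm dd}(f;\gamma)\ \le\ \sup_{f\in\mathcal F_{p,\varepsilon}}r_{\rm dd}(f;\gamma). \tag{1}
$$

Appendix B contains the proof. For intuition, picture the domain as a circle and rotate the error set of $f$ by a random angle. Each point is covered with probability $\varepsilon$, so some rotation has $p$-mass at most $\varepsilon$. Rotating a test density by the same angle preserves its entropy and the error it sees. Finally, padding the error set until its $p$-mass is exactly $\varepsilon$ cannot lower any test error. On a general domain we map to the circle, rotate, and map back. The two maps need not be inverse to each other, which makes them easy to write down.

As in [1], the statement concerns the worst of all classifiers with a given expected risk. It makes no claim about a restricted hypothesis class or a particular learning algorithm.

### 3.2 Bounding the DD risk by the uniform risk

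The second use of the worst test density in [1, Section 3.2] is the following bound.

**Theorem 3.2.** *Under the zero-one loss, suppose that $r=r_{\rm exp}(f;u)\in(0,1)$. For every $\alpha\in(r,1)$,*
$$
r_{\rm dd}(f;\gamma)\le\min\left\{\frac{\gamma-\log\frac{1-\alpha}{1-r}}{\log\frac{\alpha}{1-\alpha}+\log\frac{1-r}{r}},\ \ r+\sqrt{\frac\gamma2}\right\}.
$$
*Moreover, $r_{\rm dd}(f;\gamma)<1$ whenever $r<e^{-\gamma}$.*

When $r$ is $0$ or $1$, the DD risk equals $r$. Appendix C derives the theorem from a standard change of measure, for which we claim no novelty. Theorem 3.1 does not depend on it.

## 4 Optimality under weaker assumptions

The proof of Theorem 3.1 uses very little about the training distribution, the loss, or the entropy. We record two consequences, both proved in Appendix D.

### 4.1 Training distributions without a density

The density of $p$ is used only for padding, and the absence of atoms is enough for that.

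**Proposition 4.1.** *Theorem 3.1 holds for every atomless distribution $p$ on $\mathcal X$. For distributions with atoms, (1) can fail even when $\mathcal F_{p,\varepsilon}$ is nonempty.*

The failure is caused by requiring the training error to equal $\varepsilon$ exactly. It disappears if we require only an upper bound, as we do next.

### 4.2 Other losses and other notions of diversity

Call a family $\mathcal Q$ of densities *symmetric* if membership of $q$ depends only on the law of the number $q(x)$ for $x\sim u$. Examples are $\mathcal Q_\gamma$, the families defined by a bound on a Rényi entropy, and arbitrary unions of these. No convexity is required.

**Theorem 4.2.** *Let $\mathcal Y$ be $\mathbb R^k$ or $\mathbb Z/k\mathbb Z$, and let $\ell(y,y')=\rho(y-y')$ with $\rho\ge0$ and $\rho(0)=0$. For every nonempty symmetric family $\mathcal Q$, every distribution $p$ on $\mathcal X$ and every $\varepsilon\ge0$,*
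$$
\sup_{f:\ r_{\rm exp}(f;u)\le\varepsilon}\ \sup_{q\in\mathcal Q}r_{\rm exp}(f;q)
\ \le\
\sup_{f:\ r_{\rm exp}(f;p)\le\varepsilon}\ \sup_{q\in\mathcal Q}r_{\rm exp}(f;q).
$$

Both sides are finite if $\rho$ is bounded, as for a truncated squared loss. For such a loss, the DD risk is in general no longer a function of the uniform risk, so the comparison of volumes in [1] does not apply as it stands.

## 5 Conclusion

The optimality of uniform training follows from a symmetry of the test family. Diverse test distributions can follow the errors of a classifier wherever these are moved, and every training distribution gives a randomly placed set the same expected mass as the uniform one does. The maximum entropy principle is not needed.

## Appendix A: Related work

**The original proof.** The DD risk, inequality (1) and Theorem 3.2 are due to Loukas et al., whose argument [1, Appendix D] is the only earlier proof of (1) that we know. It splits the entropy over the error set and its complement, maximizes each part, and expresses the DD risk as the value of a scalar constrained problem. It then needs this value to be monotone in the error volume, as well as a region of $p$-mass $\varepsilon$ and large volume. The monotonicity takes some care. If the error set has test mass $m$ and relative volume $v$, the maximal entropy has derivative $(m-v)/(v(1-v))$ in $v$, so it increases only while $v<m$.

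Our proof has no entropy decomposition, extremal density, scalar problem or monotonicity in the volume. One change of variables replaces them, and averaging over the same shift supplies the region. The only construction needed is that of the two sampling maps in Appendix B.1.

**Distributionally robust optimization.** Since $H(u)-H(q)=D_{\rm KL}(q\|u)$, the family $\mathcal Q_\gamma$ is a divergence ball around $u$. Hu et al. [2, Theorem 1] showed that the worst zero-one risk over an $f$-divergence ball is monotone in the risk at its center. This could replace the first two stages of the original proof, but it too is proved by analyzing the optimal adversary, and the third stage would remain. Breuer and Csiszár [3] treat worst-case losses over such balls by convex duality. These routes, like one through the data processing inequality, rely on the convexity of the divergence. Our proof of Theorem 3.1 does not.

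**Random shifts and uniform designs.** Our tools are classical. A common random shift modulo one is the device of Cranley and Patterson [4] in numerical integration. Finding a good translate by averaging goes back at least to Blichfeldt [5], and averaging over symmetries is a familiar way to prove minimax statements in statistics. The probability integral transform and rejection sampling can be found in [6]. Uniform sampling also has known worst-case optimality properties in regression design [7]. Our contribution is to apply one shift to the error set and the test density together, which yields (1) directly.

## Appendix B: Proof of Theorem 3.1

**Theorem 3.1 (restated).** *Under the zero-one loss, let $p$ be any density on $\mathcal X$ and let $\varepsilon\in[0,1]$. For every $f\in\mathcal F_{u,\varepsilon}$ there is a $g\in\mathcal F_{p,\varepsilon}$ with $r_{\rm dd}(f;\gamma)\le r_{\rm dd}(g;\gamma)$ for all $\gamma\ge0$. In particular, (1) holds.*

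*Proof.* The role of the rotations is played by the following maps, which are constructed in Appendix B.1.

**Lemma B.1.** *There is a Borel map $(t,x)\mapsto R_t(x)$ from $[0,1)\times\mathcal X$ to $\mathcal X$ such that $R_t(x)$ has law $u$ whenever one of $t,x$ is fixed and the other is drawn uniformly.*

Let $\mathcal E$ be the error set of $f$, and put $\mathcal E_t=R_t^{-1}(\mathcal E)$.

**Averaging.** By Fubini's theorem and the lemma with $x$ fixed,
$$
\int_0^1p(\mathcal E_t)\,dt=\mathbb E_{x\sim p}\Big[\,\mathbb P_t\big(R_t(x)\in\mathcal E\big)\Big]=u(\mathcal E)=\varepsilon .
$$
We can therefore fix a $t$ with $p(\mathcal E_t)\le\varepsilon$.

**Padding.** The function $s\mapsto p(\mathcal E_t\cup\{x\in\mathcal X:x_1\le s\})$ runs from $p(\mathcal E_t)$ to $1$. It is continuous because hyperplanes have no $p$-mass, so it takes the value $\varepsilon$. Thus some $g\in\mathcal F_{p,\varepsilon}$ errs on all of $\mathcal E_t$.

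**Shifting the test density.** Given $q\in\mathcal Q_\gamma$, put $q'=q\circ R_t$. By the lemma with $t$ fixed, composing a function with $R_t$ does not change its integral over $\mathcal X$. Applied to the functions $q$, $-q\log q$ and $q\mathbf 1_{\mathcal E}$, this gives
$$
\int_{\mathcal X}q'\,dx=1,\qquad H(q')=H(q),\qquad q'(\mathcal E_t)=q(\mathcal E).
$$
Hence $q'\in\mathcal Q_\gamma$, and
$$
r_{\rm exp}(f;q)=q'(\mathcal E_t)\le r_{\rm exp}(g;q')\le r_{\rm dd}(g;\gamma).
$$
Taking the supremum over $q$ completes the proof. ∎

### B.1 Proof of Lemma B.1

*Proof.* We use a map $T$ that turns a uniform point into a uniform number, and a map $S$ that turns a uniform number into a uniform point.

Let $T(x)=u(\{z:z_1\le x_1\})$. This is the continuous distribution function of the first coordinate, evaluated at that coordinate. So $T(x)$ is uniform on $[0,1]$ when $x\sim u$.

Let $S:[0,1)\to\mathcal X$ be rejection sampling. Explicitly, split the binary digits of $s$ into countably many infinite sequences. For uniform $s$ these give independent uniform numbers, and hence independent uniform points in a cube containing $\mathcal X$. Take $S(s)$ to be the first of these points that lies in $\mathcal X$, or a fixed element of $\mathcal X$ in the null event that none does. Then $S$ is Borel and $S(s)\sim u$.

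Now set
$$
R_t(x)=S\big((T(x)+t)\bmod 1\big).
$$
A uniform number plus a constant is uniform modulo one, which proves the claim in both cases. ∎

*Remark.* The Euclidean setting is only a convenience. Any atomless Borel probability measure $u$ on a compact metric space is carried to Lebesgue measure on $[0,1]$ by a Borel isomorphism $T$ [8, Theorem 17.41]. The proof then applies to densities with respect to $u$, taking $S=T^{-1}$ and padding with the sets $\{T\le s\}$.

## Appendix C: Proof of Theorem 3.2

*Proof.* Let $\mathcal E$ be the error set of $f$, and let $q\in\mathcal Q_\gamma$ and $\lambda>0$. Jensen's inequality gives the usual Donsker–Varadhan estimate
$$
\lambda q(\mathcal E)-\gamma\ \le\ \mathbb E_{x\sim q}\log\frac{e^{\lambda\mathbf 1_{\mathcal E}(x)}u(x)}{q(x)}\ \le\ \log\big(1-r+re^\lambda\big).
$$
Therefore
$$
r_{\rm dd}(f;\gamma)\le\frac{\gamma+\log(1-r+re^\lambda)}{\lambda}. \tag{2}
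$$

For the first bound, choose $e^\lambda=\frac{\alpha(1-r)}{(1-\alpha)r}>1$, so that $1-r+re^\lambda=\frac{1-r}{1-\alpha}$.

For the second, Hoeffding's lemma [9] states that $\log(1-r+re^\lambda)\le\lambda r+\lambda^2/8$. The right side of (2) is thus at most $r+\gamma/\lambda+\lambda/8$, whose infimum over $\lambda>0$ is $r+\sqrt{\gamma/2}$.

Finally, the right side of (2) equals $1+\lambda^{-1}\big(\gamma+\log(r+(1-r)e^{-\lambda})\big)$. If $r<e^{-\gamma}$, this is less than $1$ for large $\lambda$. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Proposition 4.1

*Proof.* Let $p$ be atomless and draw $x,x'\sim p$ independently. Then $x\ne x'$ almost surely, so an independent uniform unit vector $v$ satisfies $\langle v,x\rangle\ne\langle v,x'\rangle$ almost surely. By Fubini's theorem, some fixed $v$ has this property. No hyperplane orthogonal to this $v$ has positive $p$-mass. The proof in Appendix B now applies with $\langle v,x\rangle$ in place of $x_1$ in the padding step.

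For the second claim, take distinct $a,b\in\mathcal X$ and set
$$
\varepsilon=\tfrac14,\qquad p=\tfrac14\delta_a+\tfrac58\delta_b+\tfrac18u .
$$
A set has $p$-mass $1/4$ exactly when it contains $a$, omits $b$ and has zero volume. So $\mathcal F_{p,\varepsilon}$ is nonempty and the right side of (1) is $0$. The left side is at least $1/4$, since $u\in\mathcal Q_\gamma$. ∎

### D.2 Proof of Theorem 4.2

*Proof.* Suppose that $r_{\rm exp}(f;u)\le\varepsilon$, and let $L=\rho(f-f^*)$ be the pointwise loss of $f$. The predictor
$$
f_t=f^*+(f-f^*)\circ R_t
$$
has pointwise loss $L\circ R_t$. By Tonelli's theorem and Lemma B.1 with $x$ fixed,
$$
\int_0^1r_{\rm exp}(f_t;p)\,dt=r_{\rm exp}(f;u)\le\varepsilon .
$$
Fix a $t$ with $r_{\rm exp}(f_t;p)\le\varepsilon$, and let $q\in\mathcal Q$. By the lemma with $t$ fixed, $q\circ R_t$ has the same law as $q$ under $u$, so it is a density in $\mathcal Q$. For the same reason,
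$$
r_{\rm exp}(f_t;q\circ R_t)=\int_{\mathcal X}(qL)\circ R_t\,dx=r_{\rm exp}(f;q).
$$
Taking suprema over $q$ and $f$ gives the claim. ∎
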